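# When Is a Generalized Variational Inequality More General? Rigidity of Strongly Monotone Surjections of Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the inner operator $\phi$ of a generalized variational inequality can affect its solutions, given that $\phi$ is strongly monotone and maps the constraint set $C$ onto itself. For a closed convex set with nonempty interior in a Hilbert space, we prove that no such $\phi$ affects the solutions if and only if $C$ is an intersection of half-spaces whose outer normals have pairwise nonpositive inner products. In a separable infinite-dimensional Hilbert space, the additional assumption of weak continuity forces $\phi$ to be the identity for a dense family of bounded closed convex sets, and for a residual family if $\phi$ is also Lipschitz. It also forces $\phi$ to be the identity on every order interval of $L^2(\Omega)$, $\Omega\subset\mathbb R^d$.

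*2020 Mathematics Subject Classification.* 47H05; 49J40; 52A07; 46B20.

*Keywords.* Generalized variational inequality, Strongly monotone operator, Normal cone, Non-obtuse polyhedron, Weak continuity.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. We call $C$ a *convex body* if it has an interior point; it need not be bounded. The normal cone at $x\in C$ is
$$N_C(x)=\{v\in H:\langle v,y-x\rangle\le0,\ \forall y\in C\}.$$

**Definition 1.1.** *We denote by*

(i) *$\mathcal S(C)$ the set of operators $\phi:C\to C$ such that $\phi(C)=C$ and, for some $\omega>0$,*
$$\langle\phi(x)-\phi(y),x-y\rangle\ge\omega\|x-y\|^2,\quad\forall x,y\in C;\tag{1}$$

(ii) *$\mathcal W(C)$ the set of $\phi\in\mathcal S(C)$ that are weakly continuous, in the sense that $x_k\rightharpoonup x$ implies $\phi(x_k)\rightharpoonup\phi(x)$.*

For $f:C\to H$, the generalized variational inequality, which goes back to Noor [16], asks for $x\in C$ with
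$$\langle f(x),\phi(y)-\phi(x)\rangle\ge0,\quad\forall y\in C.\tag{2}$$
Its solution set is written $VI(C,f,\phi)$. The identity $\phi=I$ gives the classical problem, with solution set $VI(C,f)$. For $\phi\in\mathcal S(C)$ we have
$$x\in VI(C,f,\phi)\iff-f(x)\in N_C(\phi(x)),\qquad x\in VI(C,f)\iff-f(x)\in N_C(x).\tag{3}$$

Many algorithms are available for problems of this type; see the survey [17] and, for the related theory of monotone pairs, [14]. Yao and Postolache [19] combine (2) with an equilibrium problem. They assume that $\phi\in\mathcal W(C)$ and that $f$ is *inverse strongly $\phi$-monotone*, that is,
$$\langle f(x)-f(y),\phi(x)-\phi(y)\rangle\ge\tau\|f(x)-f(y)\|^2,\quad\forall x,y\in C,$$
for some $\tau>0$. One step of their proof treats an element of $N_C(x)$ as a normal vector at $\phi(x)$.

This suggests a question that we have not seen raised. *On which sets $C$ can such a $\phi$ change a normal cone, so that (2) differs from the classical problem? Does there even exist such a $\phi$ other than $I$?*

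**Definition 1.2.** *The set $C$ is said to be non-obtuse if*
$$C=\{x\in H:\langle n_i,x\rangle\le b_i,\ \forall i\in J\},\tag{4}$$
*where $J$ is any index set, possibly empty, and the $n_i$ are unit vectors with $\langle n_i,n_j\rangle\le0$ for $i\ne j$.*

**Remark 1.3.** *Boxes and orthants are non-obtuse, and so is the probability simplex within its affine hull. By a theorem of Coxeter [7], the bounded non-obtuse bodies of $\mathbb R^d$ are the orthogonal products of simplices without obtuse dihedral angles.*

We prove that the non-obtuse sets are exactly the convex bodies on which $VI(C,f,\phi)=VI(C,f)$ for all $f$ and all $\phi\in\mathcal S(C)$ (Theorem 3.2). For finite-dimensional $C$, this settles the first question under precisely the assumptions on $f$ and $\phi$ made in [19] (Corollary 3.3).

In infinite dimensions, weak continuity changes the answer. Every bounded convex body carries a Lipschitz $\phi\in\mathcal S(C)$ that changes a solution set (Corollary 3.4). Nevertheless, if $H$ is separable, every bounded closed convex set is a Hausdorff limit of bodies with $\mathcal W(C)=\{I\}$ (Theorem 3.9). For a typical such set, in the sense of Baire category, $I$ is the only Lipschitz member of $\mathcal W(C)$ (Theorem 3.10). We also show that $\mathcal W(C)=\{I\}$ for the order intervals of $L^2(\Omega)$, the usual constraint sets of optimal control (Theorem 3.11).

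Several ingredients have antecedents. Lemma 2.3(i) is an elementary form of the obliqueness of optimal transport maps ([4, 18]; see [6] for nonsmooth convex domains). The angle condition in (4) also occurs in the characterization of cones with order-preserving projections [9]. The projection property in the proof of Theorem 3.2 belongs to the classical geometry of non-obtuse polyhedra (cf. [1, 7]); here it must be derived for a body not known to be polyhedral. Marking a boundary by distinguishable small defects is an idea from the construction of norms with only trivial isometries ([3, 10]), and the use of Baire category for convex sets goes back to Klee ([12]; see also [8]). The closest nonlinear rigidity results that we know concern nonexpansive maps of unit balls ([5, 13]). They require Lipschitz constant $1$, whereas our constant $\omega$ is arbitrary.

## 2. Preliminaries

We write $B(x,r)$ for the open ball and $proj_C$ for the metric projection. A point $x$ of a convex body $C$ belongs to $\partial C$ if and only if $N_C(x)\neq\{0\}$. All the questions considered here are invariant under translations.

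A *slice* of a bounded closed convex set $D$ is a nonempty set $\{z\in D:\langle n,z\rangle>\beta\}$ with $\|n\|=1$. A point is a *denting point* of $D$ if it lies in slices of arbitrarily small diameter. It is then a denting point of every closed convex subset of $D$ containing it. For a bounded set $M$ and $x\in M$, put
$$\operatorname{osc}_M(x)=\sup\Big\{\limsup_{k\to\infty}\|x_k-x\|:\ x_k\in M,\ x_k\rightharpoonup x\Big\}.$$
Slices are relatively weakly open. Hence, if $M\subset D$ and $x\in M$ lies in a slice $S$ of $D$, then
$$\operatorname{osc}_M(x)\le\operatorname{diam}S.\tag{5}$$

Let $\mathcal B$ be the complete metric space of nonempty bounded closed convex subsets of $H$, with the Hausdorff distance $d_H$. For $C\in\mathcal B$, the function
$$\rho_C(x)=\inf_{\|v\|=1}\ \sup_{z\in C}\langle v,z-x\rangle$$
equals $\operatorname{dist}(x,\partial C)$ on $C$ and $-\operatorname{dist}(x,\partial C)$ outside $C$. Its definition gives
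$$|\rho_C(x)-\rho_D(x)|\le d_H(C,D).\tag{6}$$

We shall use the following approximation. Given $K\in\mathcal B$ and $\varepsilon>0$, fix $c\in K$ and $\kappa>0$ with $\kappa(\operatorname{diam}K)^2\le\varepsilon/2$, and set
$$G(x)=\operatorname{dist}(x,K)+\kappa\|x-c\|^2,\qquad D_0=\{x:G(x)\le\varepsilon\}.\tag{7}$$
Then $D_0$ is a bounded convex body, $K\subset D_0$ and $d_H(K,D_0)\le\varepsilon$. Every subgradient $\xi$ of $G$ at $x$ satisfies
$$G(z)\ge G(x)+\langle\xi,z-x\rangle+\kappa\|z-x\|^2,\quad\forall z\in H.\tag{8}$$
For $x\in\partial D_0$ and $z\in D_0$, this yields $\kappa\|z-x\|^2\le\langle\xi,x-z\rangle$. So every point of $\partial D_0$ is denting.

**Lemma 2.1 ([2]).** *A continuous convex function on a Hilbert space is Fréchet differentiable on a dense set.*

**Lemma 2.2 (Lyapunov; see [15]).** *Let $\Omega\subset\mathbb R^d$ be Lebesgue measurable, let $h_1,\dots,h_k\in L^1(\Omega)$, and let $\theta:\Omega\to[0,1]$ be measurable. Then some measurable $E\subset\Omega$ satisfies $\int_Eh_i=\int_\Omega\theta h_i$ for $i=1,\dots,k$.*

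**Lemma 2.3.** *Let $\phi\in\mathcal S(C)$ satisfy (1), and let $T$ be either $\phi$ or $\phi^{-1}$.*

(i) *If $x,x+v\in C$ and $v\ne0$, then $v\notin N_C(T(x))$.*

(ii) *If $C$ is a convex body, then $\phi(\partial C)=\partial C$.*

(iii) *If $C$ is bounded and $\phi\in\mathcal W(C)$, then $\operatorname{osc}_C(\phi(x))\ge\omega\operatorname{osc}_C(x)$ for all $x\in C$.*

(iv) *If $\dim H=\infty$, $C$ is a bounded convex body, and $\phi\in\mathcal W(C)$ fixes a dense subset of $\partial C$ pointwise, then $\phi=I$.*

*Proof.* By (1), $\|\phi(x)-\phi(y)\|\ge\omega\|x-y\|$. Thus $\phi$ is bijective and (iii) holds. For both choices of $T$, (1) gives $\langle v,T(x+v)-T(x)\rangle>0$, which proves (i). By (i), $N_C(T(x))=\{0\}$ whenever $x$ is an interior point. So $\phi$ and $\phi^{-1}$ both preserve the interior, and (ii) follows.

In (iv), weak continuity first gives $\phi=I$ on $\partial C$. Let $\{e_k\}$ be orthonormal. For $x\in C$ there is a bounded sequence $t_k\ge0$ with $x+t_ke_k\in\partial C$. These points converge weakly to $x$, so $\phi(x)=x$. □

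Let $K$ be a convex body in a Hilbert space $X$. We say that $p\in\partial K$ is *smooth with normal $m$* if $m\in N_K(p)$ is a unit vector and every bounded sequence $\{v_k\}\subset X$ satisfies
$$\sup_{y\in K}\langle v_k,y-p\rangle\to0\quad\Longrightarrow\quad\operatorname{dist}(v_k,\mathbb R_+m)\to0.\tag{9}$$
The next lemma is a standard consequence of Lemma 2.1.

**Lemma 2.4.** *For every $z\in X\setminus K$ there is a smooth point $p\in\partial K$ whose normal $m$ satisfies $\langle m,z-p\rangle>0$.*

*Proof.* Assume $B(0,r)\subset K$. The gauge $\gamma$ of $K$ is convex and $1/r$-Lipschitz, and $\gamma(z)>1$. Choose a point $z'$ of Fréchet differentiability with $\gamma(z')-\|z-z'\|/r>1$, and put $p=z'/\gamma(z')$. By homogeneity, $\gamma$ is Fréchet differentiable at $p$, and $\xi=\nabla\gamma(p)$ satisfies $\langle\xi,p\rangle=1$. Moreover, $\xi\in N_K(p)$ and $\langle\xi,z\rangle\ge\gamma(z')-\|z-z'\|/r>1$. It remains to check (9) for $m=\xi/\|\xi\|$.

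Let $0<\epsilon<1$. By differentiability, there is $\delta>0$ such that $p+\delta u\in K$ whenever $\|u\|\le2$ and $\langle m,u\rangle\le-\epsilon$. Given $v\in X$, put $w=v-proj_{\mathbb R_+m}(v)$, so that $\langle w,m\rangle\le0$ and $\langle v,w\rangle=\|w\|^2$. If $w\neq0$, the choice $u=w/\|w\|-\epsilon m$ gives
$$\operatorname{dist}(v,\mathbb R_+m)=\|w\|\le\epsilon\|v\|+\delta^{-1}\sup_{y\in K}\langle v,y-p\rangle.$$
This also holds if $w=0$. Since $\epsilon$ is arbitrary, (9) follows. □

## 3. Main results

We begin with the class $\mathcal S(C)$. Let $C$ be a convex body. A point $p\in\partial C$ will be called

- *flat* if $C$ coincides with a closed half-space in some neighborhood of $p$;
- *blunt* if there are a unit vector $e$ and numbers $\sigma>1/\sqrt2$ and $R>0$ such that
$$\langle v,e\rangle\ge\sigma\|v\|,\quad\forall x\in C\cap B(p,R),\ \forall v\in N_C(x).$$

A blunt point can be moved along the boundary, however irregular the boundary is nearby.

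**Proposition 3.1.** *Let $p$ be a blunt point of a convex body $C$. For every $q\in\partial C$ sufficiently close to $p$, there is a Lipschitz $\phi\in\mathcal S(C)$ with $\phi(p)=q$.*

*Proof.* Assume $p=0$ and put $U=B(0,R)$. Write the point $y+te$, with $y\perp e$, as $(y,t)$. Let $D$ be the intersection of the half-spaces
$$\{z:\langle v,z-x\rangle\le0\},\qquad x\in C\cap U,\quad0\ne v\in N_C(x).$$
Each of them is the region below the graph of an affine function of $y$ with Lipschitz constant at most $\ell=\sqrt{1-\sigma^2}/\sigma<1$. These functions are nonnegative at $y=0$, and those arising from $x=0$ vanish there. Hence
$$D=\{(y,t):t\le h(y)\},$$
where $h$ is $\ell$-Lipschitz and $h(0)=0$. Clearly $C\subset D$. If $z\in U\setminus C$, then $x=proj_C(z)$ lies in $U$, and the normal $v=z-x$ shows that $z\notin D$. Therefore $C\cap U=D\cap U$.

Let $q=(a,h(a))\in\partial C\cap U$ be so close to $0$ that $\epsilon=4\|a\|/R$ satisfies $2\epsilon<1-\ell$. Define
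$$\Lambda(y,t)=(y,t+h(y)),\qquad\chi(w)=\max\{0,1-2\|w\|/R\},\qquad\Sigma(w)=w+\chi(w)a.$$
The bijections $\Lambda$ and $\Lambda^{-1}$ are $2$-Lipschitz and fix $0$. Since $\Sigma-I$ is a contraction, $\Sigma$ is a bijection of $H$. It preserves the coordinate $t$ and is the identity outside $B(0,R/2)$.

Thus $\phi=\Lambda\Sigma\Lambda^{-1}$ is a Lipschitz bijection of $H$ that maps $D$ onto $D$ and is the identity outside $U$. It follows that $\phi(U)=U$ and $\phi(C)=C$. Also $\phi(0)=q$. Explicitly,
$$\phi(y,t)=\big(y+\theta a,\ t+h(y+\theta a)-h(y)\big),\qquad\theta=\chi(\Lambda^{-1}(y,t)),$$
and the map $(y,t)\mapsto\theta a$ is $\epsilon$-Lipschitz. For two points with difference $\Delta x=(\Delta y,\Delta t)$, the difference $\Delta\phi$ of their images therefore satisfies
$$\begin{aligned}\langle\Delta\phi,\Delta x\rangle&\ge\|\Delta x\|^2-\epsilon\|\Delta x\|\|\Delta y\|-\ell|\Delta t|\big(2\|\Delta y\|+\epsilon\|\Delta x\|\big)\\&\ge(1-\ell-2\epsilon)\|\Delta x\|^2.\end{aligned}$$
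So the restriction of $\phi$ to $C$ belongs to $\mathcal S(C)$. □

**Theorem 3.2.** *For a convex body $C$ in a real Hilbert space, the following are equivalent.*

(a) *$C$ is non-obtuse.*

(b) *$N_C(\phi(x))=N_C(x)$ for all $\phi\in\mathcal S(C)$ and $x\in C$.*

(c) *$VI(C,f,\phi)=VI(C,f)$ for all $\phi\in\mathcal S(C)$ and all $f:C\to H$.*

(d) *$VI(C,f,\phi)=VI(C,f)$ for all Lipschitz $\phi\in\mathcal S(C)$ and all inverse strongly $\phi$-monotone $f$.*

(e) *$N_C(x)\subset N_C(\phi(x))$ for all Lipschitz $\phi\in\mathcal S(C)$ and $x\in C$.*

*Proof.* (a)⇒(b). Let $C$ be given by (4), let $B(x_0,r)\subset C$, and let $x\in C$. If $b_i-\langle n_i,x\rangle<r/2$, then $\langle n_i,x-x_0\rangle>r/2$. A sum of $k$ distinct vectors $n_i$ has norm at most $\sqrt k$. So the existence of $k$ such indices implies $kr/2\le\sqrt k\,\|x-x_0\|$, and there are only finitely many of them.

Consequently $J(x)=\{i:\langle n_i,x\rangle=b_i\}$ is finite, and near $x$ the set $C$ is defined by the constraints in $J(x)$ alone. By Farkas' lemma, $N_C(x)$ is the cone generated by $\{n_i:i\in J(x)\}$.

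Let $i\notin J(x)$ and put $s=b_i-\langle n_i,x\rangle>0$. The angle condition gives $x+sn_i\in C$. By Lemma 2.3(i), $i\notin J(T(x))$ for $T=\phi$ and for $T=\phi^{-1}$. As $x$ is arbitrary, $J(\phi(x))=J(x)$, which proves (b).

(b)⇒(c) follows from (3), and (c)⇒(d) is trivial.

(d)⇒(e). Let $v\in N_C(x)$. The operator
$$f(z)=\phi(z)-\phi(x)-v\tag{10}$$
is inverse strongly $\phi$-monotone with $\tau=1$, and $x\in VI(C,f)$. Hence $x\in VI(C,f,\phi)$, that is, $v\in N_C(\phi(x))$.

(e)⇒(a). We may assume $C\ne H$. We divide the argument into four steps.

*Step 1. Every blunt point is flat.* Let $p$ be blunt and let $n\in N_C(p)$ be a unit vector. By Proposition 3.1 and (e), $n\in N_C(q)$ for all $q\in\partial C$ in some ball $V$ centered at $p$. Thus $\langle n,q-p\rangle=0$ for these $q$. The connected set $\{z\in V:\langle n,z-p\rangle<0\}$ misses $\partial C$ and meets the interior of $C$. It is therefore contained in $C$, and $p$ is flat.

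*Step 2. The flat points determine $C$.* Suppose that
$$x_k\in C,\quad x_k\to p,\quad v_k\in N_C(x_k),\quad\|v_k\|=1.\tag{11}$$
Then
$$0\le\sup_{y\in C}\langle v_k,y-p\rangle=\langle v_k,x_k-p\rangle\to0.\tag{12}$$
If $p$ is smooth with normal $m$, (9) gives $v_k\to m$. So every smooth point is blunt, and hence flat. Let $\mathcal N$ be the set of unit normals at flat points, and put $b_n=\sup_{y\in C}\langle n,y\rangle$. By Lemma 2.4,
$$C=\{x:\langle n,x\rangle\le b_n,\ \forall n\in\mathcal N\}.\tag{13}$$

*Step 3. For $n\in\mathcal N$, the orthogonal projection onto $\Pi=\{x:\langle n,x\rangle=b_n\}$ maps $C$ into $F=C\cap\Pi$.* Since $n$ is the normal at a flat point, $F$ is a convex body in $\Pi$. Suppose that the projection of some $x\in C$ lies outside $F$. In particular, $x\notin\Pi$. Lemma 2.4, applied in $\Pi$, gives a smooth point $p$ of the relative boundary of $F$, with normal $m\perp n$, such that
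$$\alpha:=\langle m,x-p\rangle>0,\qquad\beta:=-\langle n,x-p\rangle>0.$$

We claim that $p$ is a blunt point of $C$. Take any sequences as in (11), and let $w_k$ be the component of $v_k$ orthogonal to $n$. By (12), $\sup_{y\in F}\langle w_k,y-p\rangle\to0$. Hence $\operatorname{dist}(w_k,\mathbb R_+m)\to0$. It follows that $\{v_k\}$ is relatively norm compact and that each of its cluster points has the form
$$v=(\cos\theta)n+(\sin\theta)m,\qquad0\le\theta\le\pi.$$
Passing to the limit in $\langle v_k,x-x_k\rangle\le0$ gives $\alpha\sin\theta\le\beta\cos\theta$. Thus
$$0\le\theta\le\theta_0:=\arctan(\beta/\alpha)<\pi/2.$$
For $e=\cos(\theta_0/2)\,n+\sin(\theta_0/2)\,m$, we obtain
$$\liminf_{k\to\infty}\langle v_k,e\rangle\ge\cos(\theta_0/2)>1/\sqrt2.$$
Since $e$ and $\theta_0$ do not depend on the sequences, the claim follows.

By Step 1, $p$ is flat. As $n\in N_C(p)$, the point $p$ lies in the relative interior of $F$, a contradiction.

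*Step 4. The angle condition holds.* Let $n,n'\in\mathcal N$ be distinct, and let $x$ be a flat point with normal $n'$. Since $N_C(x)=\mathbb R_+n'$, we have $s=b_n-\langle n,x\rangle>0$. Step 3 gives $x+sn\in C$, so $\langle n',n\rangle\le0$. Together with (13), this proves (a). □

**Corollary 3.3.** *Let $C$ be finite-dimensional. Then $VI(C,f,\phi)=VI(C,f)$ for all $\phi\in\mathcal W(C)$ and all inverse strongly $\phi$-monotone $f$ if and only if $C$ is a non-obtuse polyhedron in its affine hull.*

*Proof.* After a translation, $C$ is a convex body in a finite-dimensional subspace $X$. Its normal cones in $H$ are obtained from those in $X$ by adding $X^\perp$, and Lipschitz self-maps of $C$ are weakly continuous. So Theorem 3.2, applied in $X$, gives the equivalence. The family $\{n_i\}$ is finite because its members are unit vectors at mutual distance at least $\sqrt2$. □

**Corollary 3.4.** *Let $C$ be a bounded convex body and let $\dim H=\infty$. Then $VI(C,f,\phi)\ne VI(C,f)$ for some Lipschitz $\phi\in\mathcal S(C)$ and some inverse strongly $\phi$-monotone $f$.*

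*Proof.* Otherwise $C$ is non-obtuse. By the proof of (a)⇒(b), it is defined near each of its points by finitely many linear inequalities. Every point is then the midpoint of a nondegenerate segment in $C$. This contradicts the Krein–Milman theorem, since $C$ is weakly compact. □

**Remark 3.5.** (i) *For the operator (10), the classical problem has the unique solution $x$, while (2) has the unique solution $\phi^{-1}(proj_C(\phi(x)+v))$. Thus, on a convex body that fails (a), the two problems can both be uniquely solvable and have different solutions.*

(ii) *If $N_C$ denotes the usual normal cone, the operator $f+N_C$ in the proof of [19, Theorem 3.4] is handled through the inclusion in (e). That step is valid on every $C$ once $N_C(x)$ is replaced by $N_C(\phi(x))$.*

We now turn to $\mathcal W(C)$. **From here through Theorem 3.10, $H$ is separable and infinite-dimensional.** The plan is to build a body on whose boundary $\operatorname{osc}_C$ vanishes except along a dense sequence, where it decreases rapidly. The next proposition creates one exceptional point.

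**Proposition 3.6.** *Let $S$ be a slice of a bounded convex body $D$. There are a convex body $D'\subset D$, a point $p\in S\cap\partial D'$, a closed set $Z\subset D'$ and a number $\lambda>0$ such that*

(i) *every point of $D$ at distance less than $\lambda$ from $D\setminus D'$ lies in $S$;*

(ii) *$Z\cap\partial D'=\{p\}$ and $\operatorname{osc}_Z(p)\ge\lambda$;*

(iii) *every point of $\partial D'\setminus\partial D$ other than $p$ is a denting point of $D'$.*

*Proof.* Let $S=\{z\in D:\langle n,z\rangle>\beta\}$. Choose $p\in S\cap\operatorname{int}D$, and put $\eta=\langle n,p\rangle-\beta>0$ and $R=2\operatorname{diam}D$. Fix an orthonormal basis $\{e_j\}_{j\ge1}$ of $n^\perp$. For $y\in n^\perp$, define
$$Q(y)=\sum_{j\ge1}2^{-j}\langle y,e_j\rangle^2,\qquad h(y)=\frac{\eta\,Q(y)}{R^2-\|y\|^2}\quad(\|y\|<R).$$
The form $Q$ is positive definite and weakly sequentially continuous. The function $(y,s)\mapsto Q(y)/s$ is convex and nonincreasing in $s>0$, and $R^2-\|y\|^2$ is concave. So the smooth function $h$ is convex.

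In fact, $h$ is strictly convex. Otherwise, for some $y$ and some $u\ne0$, we would have a polynomial identity
$$\eta\,Q(y+su)=(h(y)+\mu s)(R^2-\|y+su\|^2).$$
The coefficient of $s^3$ gives $\mu=0$. That of $s^2$ then gives $\eta Q(u)=-h(y)\|u\|^2\le0$, which is impossible.

Write points as $p+y-tn$ with $y\perp n$, and set
$$D'=\{p+y-tn\in D:\ t\ge h(y)\}.$$
This is a convex body with $p\in\partial D'$.

(i) On $D$ we have $\|y\|\le R/2$, and hence $0\le h(y)\le\eta/3$. Every $z\in D\setminus D'$ therefore satisfies $\langle n,z\rangle>\beta+2\eta/3$. Thus (i) holds for $\lambda\le2\eta/3$.

(ii) Choose $r>0$ with $B(p,2r)\subset D$, and put $z_j=p+re_j-2h(re_j)n$. Since $0<h(re_j)\to0$, there is $j_0$ such that $z_j\in\operatorname{int}D'$ for $j\ge j_0$. Moreover, $z_j\rightharpoonup p$ and $\|z_j-p\|\to r$. The set $Z=\{p\}\cup\{z_j:j\ge j_0\}$ is closed, and (ii) holds for $\lambda\le r$.

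(iii) Such a point has the form $z=p+y-tn$ with $y\ne0$ and $t=h(y)>0$. Put $v=n+\nabla h(y)$. For $z'=p+y'-t'n\in D'$,
$$\langle v,z'-z\rangle=\langle\nabla h(y),y'-y\rangle+h(y)-t'\le h(y')-t'\le0.$$
By strict convexity, the left side vanishes only for $z'=z$.

Let $w_k=p+y_k-t_kn\in D'$ satisfy $\langle v,w_k-z\rangle\to0$. Weak compactness gives $w_k\rightharpoonup z$. Hence $t_k\to t>0$ and $Q(y_k)\to Q(y)$. From $t_k(R^2-\|y_k\|^2)\ge\eta Q(y_k)$, we deduce
$$\limsup_{k\to\infty}\|y_k\|^2\le R^2-\eta Q(y)/t=\|y\|^2.$$
Thus $w_k\to z$ in norm. The slices $\{z'\in D':\langle v,z'-z\rangle>-1/k\}$ therefore have diameters tending to $0$. □

**Construction 3.7.** Let $K\in\mathcal B$ with $0\in K$, and let $\varepsilon>0$. Define $G$ and $D_0$ by (7) with $c=0$. Put $M_0=\{x:G(x)\le\varepsilon/2\}$ and $\lambda_0=1$. Fix a sequence $\{u_k\}_{k\ge1}$ dense in the unit sphere. For $k=1,2,\dots$, proceed as follows.

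*Step 1.* Choose $x_k\in\partial D_{k-1}\setminus M_{k-1}$ with $\big\|x_k/\|x_k\|-u_k\big\|<1/k$.

*Step 2.* Choose a slice $S_k$ of $D_{k-1}$ containing $x_k$ such that
$$\overline{S_k}\cap M_{k-1}=\emptyset,\qquad\operatorname{diam}S_k\le2^{-k}\lambda_{k-1},\qquad\Big\|\frac z{\|z\|}-u_k\Big\|<\frac1k\quad(z\in S_k).\tag{14}$$

*Step 3.* Apply Proposition 3.6 to $D_{k-1}$ and $S_k$, obtaining $D_k$, $p_k$, $Z_k$ and $\lambda_k$. Decrease $\lambda_k$, if necessary, so that $\lambda_k\le\lambda_{k-1}$. Put $M_k=M_{k-1}\cup Z_k$.

Finally, set $C=\bigcap_{k\ge0}D_k$.

**Proposition 3.8.** *Construction 3.7 is well defined. The set $C$ is a convex body with $K\subset C\subset D_0$ and $0\in\operatorname{int}C$. The $p_k$ are distinct points of $\partial C$, and*
$$\lambda_k\le\operatorname{osc}_C(p_k)\le2^{-k}\lambda_{k-1},\qquad\operatorname{osc}_C(x)=0\ \text{ for all other }x\in\partial C.\tag{15}$$

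*Proof.* We check by induction that $M_k$ is a closed subset of $D_k$, that $M_k\cap\partial D_k=\{p_1,\dots,p_k\}$, and that all other points of $\partial D_k$ are denting. This is true for $k=0$.

Assume it for $k-1$. Every ray from $0$ meets $\partial D_{k-1}$, and only finitely many points are excluded, so Step 1 is possible. The point $x_k$ is denting and has positive distance from $M_{k-1}$, so Step 2 is possible. Since $D_{k-1}\setminus D_k\subset S_k$, the sets $D_k$ and $D_{k-1}$ coincide near each point of $M_{k-1}$. Proposition 3.6(ii) and (iii) now complete the induction.

It follows that $M_k\subset C$ for every $k$. In particular, $C$ contains $K$ and a neighborhood of $0$. Each $p_k$ lies in $C\cap\partial D_k\subset\partial C$, and the $p_k$ are distinct by (14). The bounds on $\operatorname{osc}_C(p_k)$ follow from $Z_k\subset C$ and from (5).

Every point of $D_{j-1}$ either belongs to $D_j$ or is within $\operatorname{diam}S_j$ of $p_j\in D_j$. Starting at $z\in D_k$ and iterating this observation, we obtain a Cauchy sequence with limit in $C$. Hence
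$$\operatorname{dist}(z,C)\le\sum_{j>k}2^{-j}\lambda_{j-1}\le2^{-k}\lambda_k,\quad\forall z\in D_k.\tag{16}$$

Let $x\in\partial C$ be different from all the $p_k$. Take a unit vector $v\in N_C(x)$, and put $s_k=\max\{s\ge0:x+sv\in D_k\}$. Since $\operatorname{dist}(x+sv,C)=s$, (16) gives $s_k\le2^{-k}\lambda_k$.

*Case 1.* Some $s_k$ is zero. Then $x\in\partial D_k$, so $x$ is a denting point of $D_k$. By (5), $\operatorname{osc}_C(x)=0$.

*Case 2.* All $s_k$ are positive. Since $s_k\to0$, we have $s_k<s_{k-1}$ for infinitely many $k$. For each such $k$,
$$\operatorname{dist}(x,D_{k-1}\setminus D_k)\le s_k<\lambda_k,$$
so $x\in S_k$ by Proposition 3.6(i). Again $\operatorname{osc}_C(x)=0$, by (5) and (14). □

**Theorem 3.9.** *Let $H$ be separable and infinite-dimensional. For every $K\in\mathcal B$ and $\varepsilon>0$, there is a bounded convex body $C\supset K$ such that $d_H(C,K)\le\varepsilon$ and $\mathcal W(C)=\{I\}$.*

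*Proof.* Assume $0\in K$, and take $C$ from Construction 3.7. Let $\phi\in\mathcal W(C)$ satisfy (1), and let $k$ be so large that $2^{-k-1}<\omega$. For $j\le k$, Lemma 2.3(ii), (iii) and (15) give
$$\phi(p_j)\in\partial C,\qquad\operatorname{osc}_C(\phi(p_j))\ge\omega\lambda_j>2^{-k-1}\lambda_k.$$
By (15), the only boundary points with oscillation greater than $2^{-k-1}\lambda_k$ are $p_1,\dots,p_k$. Being injective, $\phi$ permutes $\{p_1,\dots,p_k\}$. The same holds for $k+1$, and therefore $\phi(p_{k+1})=p_{k+1}$.

Thus $\phi$ fixes a tail of $\{p_k\}$. By (14), the directions of the points in this tail are dense in the unit sphere. The radial map from the sphere onto $\partial C$ is continuous, so the tail is dense in $\partial C$. Lemma 2.3(iv) yields $\phi=I$. □

**Theorem 3.10.** *Let $H$ be separable and infinite-dimensional. For all $C$ in a dense $G_\delta$ subset of $\mathcal B$, the identity is the only Lipschitz member of $\mathcal W(C)$.*

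*Proof.* For $m\in\mathbb N$, let $\mathcal W_m(C)$ consist of the $m$-Lipschitz members of $\mathcal W(C)$ that satisfy (1) with $\omega=1/m$. For $w\in H$, let $\mathcal A(w,m)$ be the family of convex bodies $C\in\mathcal B$ for which at least one of the following holds:

- $\operatorname{dist}(w,\partial C)\ge1/m$;
- some $x\in C\cap B(w,3/m)$ satisfies $\phi(x)\in B(w,3/m)$ for all $\phi\in\mathcal W_m(C)$.

We show that $\mathcal A(w,m)$ has dense interior. It suffices to find interior points of $\mathcal A(w,m)$ arbitrarily close to each body $D_0$ of the form (7).

*Case 1.* $\operatorname{dist}(w,\partial D_0)\ge2/m$. By (6), every $C$ sufficiently close to $D_0$ is a convex body satisfying the first alternative.

*Case 2.* $\partial D_0$ meets $B(w,2/m)$. Since boundary points of $D_0$ are denting, there is a slice $S=\{z\in D_0:\langle n,z\rangle>\beta\}$ of arbitrarily small diameter contained in $B(w,2/m)$. Choose $x_0\in S$ and $r>0$ with $B(x_0,3r)\subset D_0$, and put
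$$D=\{z\in D_0:\langle n,z-x_0\rangle\le0\}.$$
Then $d_H(D,D_0)\le\operatorname{diam}S$ and $\partial D\subset S\cup\partial D_0$. Let $L$ be a Lipschitz constant of $G$ on $D_0+B(0,1)$. Choose $0<\delta<r/2$ with
$$(2m+1)\delta<1/m,\qquad(2m+2)L\delta<\kappa r^2/m^2.\tag{17}$$
We claim that every $C\in\mathcal B$ with $d_H(C,D)<\delta$ belongs to $\mathcal A(w,m)$.

Put $x=x_0-\delta n\in B(w,3/m)$, and let $\{e_j\}\subset n^\perp$ be orthonormal. We have $\rho_D(x)=\rho_D(x+re_j)=\delta$. By (6), all these points are interior to $C$, and
$$\rho_C(x)<2\delta,\qquad\operatorname{osc}_C(x)\ge r.$$
Let $\phi\in\mathcal W_m(C)$ and $y=\phi(x)$. Lemma 2.3(ii) and (iii) give $0\le\rho_C(y)<2m\delta$ and $\operatorname{osc}_C(y)\ge r/m$. By (6), some $z\in\partial D$ satisfies $\|y-z\|<(2m+1)\delta$.

Suppose that $z\in\partial D_0$. Then $G(y)\ge\varepsilon-(2m+1)L\delta$, while $G\le\varepsilon+L\delta$ on $C$. Applying (8) at $y$ to sequences in $C$ converging weakly to $y$, we get
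$$\kappa r^2/m^2\le\kappa\operatorname{osc}_C(y)^2\le(2m+2)L\delta,$$
contrary to (17). Hence $z\in S$, and so $y\in B(w,3/m)$. This proves the claim.

By Baire's theorem, the intersection of the families $\mathcal A(w,m)$, with $m\in\mathbb N$ and $w$ in a countable dense subset of $H$, contains a dense $G_\delta$ set. Let $C$ belong to it, let $\phi\in\mathcal W(C)$ be Lipschitz, and let $p\in\partial C$. For all large $m$ we have $\phi\in\mathcal W_m(C)$. Choosing $w$ with $\|w-p\|<1/m$, we find $x_m\in C$ such that $x_m$ and $\phi(x_m)$ both lie in $B(p,4/m)$. Therefore $\phi(p)=p$, and Lemma 2.3(iv) gives $\phi=I$. □

Our last result treats pointwise constraints in $L^2$, which usually define sets without interior points.

**Theorem 3.11.** *Let $\Omega\subset\mathbb R^d$ have positive Lebesgue measure, let $a,b:\Omega\to[-\infty,\infty]$ be measurable, and suppose that*
$$C=\{x\in L^2(\Omega):a\le x\le b\ \text{a.e.}\}\ne\emptyset.$$

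(i) *$VI(C,f,\phi)=VI(C,f)$ for all $\phi\in\mathcal S(C)$ and all $f:C\to L^2(\Omega)$.*

(ii) *If $a,b\in L^2(\Omega)$, then $\mathcal W(C)=\{I\}$.*

*Proof.* (i) A function $v$ belongs to $N_C(x)$ exactly when $v\le0$ a.e. on $\{x<b\}$ and $v\ge0$ a.e. on $\{x>a\}$. Let $T$ be $\phi$ or $\phi^{-1}$. Suppose that $E=\{x<b\}\cap\{T(x)=b\}$ has positive measure. Choose a nonzero $v\in L^2(\Omega)$ that vanishes outside $E$ and satisfies $0\le v\le b-x$. Then $x+v\in C$ and $v\in N_C(T(x))$, contradicting Lemma 2.3(i).

Using both choices of $T$, we conclude that $\{\phi(x)=b\}=\{x=b\}$ up to a null set. The same argument applies to $a$. Hence $N_C(\phi(x))=N_C(x)$, and (3) gives the assertion.

(ii) Let $\phi\in\mathcal W(C)$, and let $v=a+(b-a)\mathbf 1_E$ with $E$ measurable. For $x,y\in C$ we have $(x-v)(y-v)\ge0$ a.e. With $u=\phi^{-1}(v)$, it follows that
$$\omega\|v-u\|^2\le\langle\phi(v)-\phi(u),v-u\rangle=-\langle\phi(v)-v,u-v\rangle\le0.$$
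So $\phi(v)=v$.

Now write an arbitrary $x\in C$ as $a+\theta(b-a)$ with $0\le\theta\le1$, and let $\{e_i\}$ be an orthonormal basis of $L^2(\Omega)$. Lemma 2.2, with $h_i=(b-a)e_i$, provides functions $v_k$ of the above form such that $\langle v_k-x,e_i\rangle=0$ for $i\le k$. Since $C$ is bounded, $v_k\rightharpoonup x$. Weak continuity gives $\phi(x)=x$. □

**Remark 3.12.** (i) *The rigidity in Theorem 3.9 needs both monotonicity and weak continuity. The bodies constructed there carry nontrivial Lipschitz members of $\mathcal S(C)$, by Corollary 3.4. They also carry many weak homeomorphisms, since in the weak topology they are homeomorphic to the Hilbert cube [11].*

(ii) *Not every bounded body is rigid. On the unit ball, a rotation in one plane through an angle in $(0,\pi/2)$ belongs to $\mathcal W(C)$ and changes normal cones.*

(iii) *We do not know whether the Lipschitz assumption can be dropped from Theorem 3.10. Nor have we classified the infinite-dimensional sets with empty interior that satisfy Theorem 3.2(b).*
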